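\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\AM}{\mathbf{A}}
\newcommand{\EM}{\mathbf{E}}
\newcommand{\GM}{\mathbf{G}}
\newcommand{\HM}{\mathbf{H}}
\newcommand{\IM}{\mathbf{I}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\VM}{\mathbf{V}}
\newcommand{\WM}{\mathbf{W}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
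\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\piv}{\boldsymbol{\pi}}
\newcommand{\xiv}{\boldsymbol{\xi}}

\title{Solution Paths of Dantzig-Type Estimators From Noisy Observations:\\
Worst-Case Bounds for Positive Definite Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the estimator $\min\|\xv\|_1$ s.t.\ $\|\WM(\xv-\xv^{ls})\|_\infty\le\lambda$, where $\xv^{ls}$ is the least squares estimate of $n$ parameters from $N>n$ equations with Gaussian noise. The identity weight gives the method of Dai and Pelckmans, whose solution path has at most $n$ breakpoints. The Gram matrix gives the Dantzig selector. We assume that the singular values of the sensing matrix are of order $\sqrt N$, and take the worst case over the true parameter and over symmetric positive definite $\WM$ with condition number at most $(1+\delta)/(1-\delta)$.
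(1) Let $13/n\le\delta^2\le1/4$, let the parameter have polynomial size, and let $N$ be a large enough polynomial in $n$. Up to a polynomial factor, the largest expected number of breakpoints is $\exp(\Theta(n\delta^2\log(1/\delta)))$. For the Lasso it is always polynomial.
(2) As $N\to\infty$, the value $\delta=1/\sqrt n$ is an exact threshold. Below it, there are at most $n$ breakpoints and the ORACLE property holds. Above it the ORACLE property can fail, and at any fixed larger multiple of it there can be $2^{\Omega(n)}$ breakpoints.
\end{abstract}

\section{Problem settings}

Let $N>n\ge2$, and suppose that we observe
\begin{equation}
\yv=\AM\xv^0+\vv,\qquad \vv\sim\mathcal N(\zero,\IM_N),
\end{equation}
where $\AM\in\R^{N\times n}$ is deterministic and $\xv^0\in\R^n$ is unknown. We use the richness assumption of Dai and Pelckmans \cite{DP} throughout.

\begin{Definition}
The matrices $\AM$ are \emph{sufficiently rich} if their singular values lie in $[c_1\sqrt N,c_2\sqrt N]$, with constants $0<c_1\le c_2$ that do not depend on $N$.
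\end{Definition}

The method of \cite{DP} soft-thresholds the Least Squares Estimate (LSE) $\xv^{ls}$ and refits on the selected support. Two advantages are established there. The first is the ORACLE property: almost surely, the output coincides for all large $N$ with the LSE on the true support. The second is a regular solution path, on which each coordinate enters once. This is set against the erratic path of the Dantzig selector \cite{CT}, observed in \cite{EHT,MRY}. As noted in \cite{DP}, both methods are instances of
\begin{equation}\label{eq.lp}
f(\zv,\lambda)=\min_{\xv}\|\xv\|_1\quad\text{s.t.}\quad\|\WM(\xv-\zv)\|_\infty\le\lambda
\end{equation}
at $\zv=\xv^{ls}$, with $\WM=\IM$ and $\WM=\AM^T\AM$ respectively. That paper ends by asking for a better $\WM$. We ask how far $\WM$ can move from the identity before the two advantages are lost, and how long the path can then become.

All weights below are symmetric positive definite. With $\kappa$ the condition number of $\WM$, put
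\[
\delta(\WM)=\frac{\kappa-1}{\kappa+1}=\min_{\tau>0}\|\tau\WM-\IM\|_2 .
\]
For the Dantzig selector, richness gives $\delta(\WM)\le(c_2^2-c_1^2)/(c_2^2+c_1^2)$.

\begin{Definition}
$K(\WM,\zv)$ is the number of points $\lambda>0$ at which the convex piecewise linear function $f(\zv,\cdot)$ changes slope.
\end{Definition}

This is the least number of breakpoints of a solution path of Eq.~\eqref{eq.lp}, see Remark~\ref{rm.path}. It therefore bounds from below the work of any exact path-following method, such as that of \cite{BLT}.

Exponentially long paths are known for parametric linear programs \cite{Mu} and for the Lasso \cite{MY}. Those examples do not keep the condition number bounded, and they involve no noise. If the \emph{sensing matrix} is randomly perturbed, the Lasso path has polynomial complexity \cite{LS,Sh}. In the present model the matrix is fixed and only $\yv$ is random. The closest positive result is that of Meinshausen, Rocha and Yu \cite{MRY}: the Dantzig selector equals the Lasso when $(\AM^T\AM)^{-1}$ is strictly diagonally dominant.

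We prove the following for weights with $\delta(\WM)\le\delta$.
\begin{enumerate}
\item Let $13/n\le\delta^2\le1/4$. The expectation of $K(\WM,\xv^{ls})$ is at most $(1/\delta)^{12\delta^2n}$ times a polynomial in $n$, $N$ and $\|\xv^0\|_2$ (Theorem~\ref{th.upper}). For suitable $\WM$ and $\xv^0$, one has $K\ge(1/\delta)^{\delta^2n/26}$ with high probability, once $N$ exceeds a constant times $\delta^{-12}\log n$ (Theorem~\ref{th.lower}).
\item Both advantages persist for $\delta<1/\sqrt n$ (Theorem~\ref{th.below}). For every larger $\delta$, the ORACLE property can fail (Remark~\ref{rm.oracle}). For $\delta=\omega/\sqrt n$ with fixed $\omega>1$, there are $\WM$ and $\xv^0$ for which almost surely $K\ge2^{\Omega(n)}$ for all large $N$ (Theorem~\ref{th.jump}).
\item For fixed $\delta\le1/2$ and $N=2n$, the Dantzig selector can make exponentially many swings of constant size, with probability tending to one as $n\to\infty$ (Theorem~\ref{th.swing}). On the same data the Lasso has $O(n^{5/2})$ breakpoints in expectation (Proposition~\ref{pr.lasso}).
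\end{enumerate}

\begin{Remark}
The lower bounds are worst-case statements in $\WM$ and $\xv^0$. We do not claim that they hold for typical weights, or that they survive a random perturbation of $\WM$.
\end{Remark}

Subscripts by index sets denote subvectors and submatrices, and $\one$ is a vector of ones. Section 2 describes the algorithm and its optimality conditions. Section 3 gives the counting tools and the upper bounds. Section 4 constructs the examples, and Section 5 concludes.

\section{Algorithm Description}

For a given weight $\WM$, the procedure of \cite{DP} reads as follows.
\begin{itemize}
\item \emph{LSE:} Form $\xv^{ls}=(\AM^T\AM)^{-1}\AM^T\yv$.
\item \emph{LP:} Solve Eq.~\eqref{eq.lp} at $\zv=\xv^{ls}$, with $\lambda^2=2n/N^{1-\epsilon}$ for a fixed $0<\epsilon<1$.
\item \emph{RE-LSE:} Refit by least squares on the support of that solution.
\end{itemize}
The solution path is obtained by letting $\lambda$ vary in the second step.

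Put $\VM=\WM^{-1}$, so that $\delta(\VM)=\delta(\WM)$, and put $h(\gv)=\|\VM\gv\|_1$. To a vector $\xv$ we attach $\rv=\WM(\zv-\xv)$, and to a vector $\gv$ we attach $\muv=\VM\gv$. If $\|\rv\|_\infty\le\lambda$ and $\|\gv\|_\infty\le1$, then
\[
\|\xv\|_1\ge\gv^T\xv=\gv^T\zv-\muv^T\rv\ge\gv^T\zv-\lambda h(\gv).
\]
Linear programming duality gives
\begin{equation}\label{eq.dual}
f(\zv,\lambda)=\max_{\|\gv\|_\infty\le1}\ \gv^T\zv-\lambda h(\gv).
\end{equation}
Hence $\xv$ and $\gv$ are both optimal if and only if
\begin{equation}\label{eq.cert}
\|\rv\|_\infty\le\lambda,\qquad\|\gv\|_\infty\le1,\qquad g_ix_i=|x_i|,\qquad r_i\mu_i=\lambda|\mu_i|\quad\text{for all }i.
\end{equation}
In that case we say that $\gv$ \emph{certifies} $\xv$ at $\lambda$. It then certifies every solution at that $\lambda$.

The hyperplanes $\mu_i=0$ cut the cube $[-1,1]^n$ into polytopes on which $h$ is linear. Let $\mathcal G$ be the set of their vertices. The maximum in Eq.~\eqref{eq.dual} is attained on $\mathcal G$. Each point of $\mathcal G$ is the unique solution of $n$ of the $3n$ equations
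\begin{equation}\label{eq.hyp}
g_i=1,\qquad g_i=-1,\qquad\mu_i=0\qquad(1\le i\le n).
\end{equation}
In particular $K\le\binom{3n}{n}=2^{O(n)}$.

\begin{Remark}\label{rm.path}
Where a solution is affine in $\lambda$ with constant signs, $f$ is affine. So every piecewise linear solution path changes direction or signs at each of the $K$ points. Conversely, pick solutions at these points and at $\lambda=0$, and interpolate linearly. By convexity the result is feasible and optimal, and it has no further breakpoints.
\end{Remark}

\begin{Remark}
Multiplying $\WM$ by a positive number only rescales $\lambda$. Every $\WM$ equals $\AM^T\AM/N$ for a sufficiently rich sequence, with $c_1^2$ and $c_2^2$ the extreme eigenvalues of $\WM$. Each example below is therefore also an example for the Dantzig selector. Table~\ref{tab} summarizes the results.
\end{Remark}

\begin{table}[ht]
\centering
\caption{Worst-case number of breakpoints. In the last column, $\|\xv^0\|_2$ is polynomial in $n$.}\label{tab}
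\smallskip
\begin{tabular}{|l|l|l|}
\hline
Bound on $\delta(\WM)$ & $N\to\infty$ & Expectation, $N$ polynomial in $n$\\ \hline
$\delta<1/\sqrt n$ & at most $n$ & at most $n$\\ \hline
$\delta=\omega/\sqrt n$, fixed $\omega>1$ & $2^{\Theta(n)}$ & polynomial\\ \hline
$13/n\le\delta^2\le1/4$ & $2^{\Theta(n)}$ & $(1/\delta)^{\Theta(\delta^2n)}$, up to a polynomial\\ \hline
\end{tabular}
\end{table}

\section{Analysis of the algorithm}

Each coordinate of $\xv^{ls}-\xv^0$ is centered Gaussian with variance at most $1/(c_1^2N)$. Therefore
\begin{equation}\label{eq.tail}
\PP\left(\|\xv^{ls}-\xv^0\|_\infty>t\right)\le ne^{-c_1^2Nt^2/2}.
\end{equation}
By the Borel--Cantelli lemma, $\xv^{ls}\to\xv^0$ almost surely. The first two lemmas will turn certificates into lower bounds.

\begin{Lemma}\label{lm.count}
Suppose that $\gv^a$ certifies $\xv^a\ne\zero$ at $\lambda_a>0$, for $a=1,\dots,k$. Suppose also that $\gv^a$ does not certify $\xv^b$ at $\lambda_b$ whenever $a\ne b$. Then $K(\WM,\zv)\ge k$.
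\end{Lemma}
\begin{proof}
Let $t_1<\dots<t_K$ be the points where the slope changes, and let $t_0=0$. Since $f$ vanishes on $[t_K,\infty)$, each $\lambda_a$ lies in one of the $K$ intervals $(t_{j-1},t_j]$. Suppose that $\lambda_a\le\lambda_b$ lie in the same interval, with $a\ne b$. Then either $\lambda_a=\lambda_b$, or $\lambda_a$ is an interior point. In both cases the affine minorant $\lambda\mapsto\zv^T\gv^a-\lambda h(\gv^a)$, which touches $f$ at $\lambda_a$, also touches it at $\lambda_b$. So $\gv^a$ certifies $\xv^b$, a contradiction.
\end{proof}

\begin{Lemma}\label{lm.open}
$K(\WM,\zv')\ge K(\WM,\zv)$ for all $\zv'$ in a neighborhood of $\zv$.
\end{Lemma}
\begin{proof}
Choose an interior point in each of the $K+1$ linear pieces of $f(\zv,\cdot)$. At such a point, $-h(\gv)$ equals the slope for every maximizer $\gv\in\mathcal G$. Since $\mathcal G$ is finite, the maximizers for $\zv'$ near $\zv$ are among those for $\zv$. So $f(\zv',\cdot)$ has the same $K+1$ distinct derivatives at the chosen points.
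\end{proof}

In the rest of this section, $\WM$ is scaled so that $\|\VM-\IM\|_2=\delta(\WM)$. The next theorem is the easy side of the threshold. Its statement about the path follows from known results on diagonal dominance \cite{MRY,Du}. We include a direct proof.

\begin{Theorem}\label{th.below}
Let $\delta(\WM)<1/\sqrt n$. For every $\zv$, Eq.~\eqref{eq.lp} has a unique solution, its support grows as $\lambda$ decreases, and $K(\WM,\zv)\le n$. With this fixed $\WM$, the algorithm has the ORACLE property for every $\xv^0$.
\end{Theorem}
\begin{proof}
Put $\theta=\delta(\WM)\sqrt n<1$, so that $\|(\VM-\IM)\av\|_\infty\le\theta\|\av\|_\infty$ for all $\av$. Let $\gv$ certify $\xv$. If $x_i\ne0$, then $g_i=\operatorname{sign}x_i$ and $|\mu_i-g_i|<1$, so $r_i=\lambda\operatorname{sign}x_i$. Together with $\|\rv\|_\infty\le\lambda$, this says that $\xv$ minimizes the strictly convex function $\frac12(\xv-\zv)^T\WM(\xv-\zv)+\lambda\|\xv\|_1$. Hence $\xv$ is unique, and it is affine in $\lambda$ while its signs stay fixed.

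Let $\pv=\xv+\rv=\zv+(\IM-\VM)\rv$. Then $r_i$ is the median of $-\lambda,p_i,\lambda$, and $x_i\neq0$ exactly when $|p_i|>\lambda$. The median is $1$-Lipschitz for the maximum norm. For two values $\lambda,\lambda'$ we thus get
\[
\|\pv-\pv'\|_\infty\le\theta\max\{\|\pv-\pv'\|_\infty,|\lambda-\lambda'|\},
\]
and so $\|\pv-\pv'\|_\infty\le\theta|\lambda-\lambda'|$. It follows that $|p_i|-\lambda$ is strictly decreasing in $\lambda$. Each coordinate therefore enters at most once and then keeps its sign, which gives $K\le n$.

Finally, suppose that $\|\xv^{ls}-\xv^0\|_\infty\le(1-\theta)\lambda$. Then $\|\pv-\xv^0\|_\infty\le\lambda$, so the true support is selected as soon as all nonzero $|x_i^0|$ exceed $2\lambda$. Since $\lambda$ is of order $N^{(\epsilon-1)/2}$, Eq.~\eqref{eq.tail} and the Borel--Cantelli lemma show that both conditions hold almost surely for all large $N$.
\end{proof}

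We now bound the expected number of breakpoints for larger $\delta$. The proof bounds the length of the dual path, an idea familiar from the perimeter estimates of \cite{KS}. Here the edges of that path can be arbitrarily short. We compensate by counting the vertices in a small ball.

\begin{Lemma}\label{lm.ball}
Let $\delta(\WM)\le\delta\le1/2$. A Euclidean ball of radius $1/5$ centered in $[-1,1]^n$ contains at most $\binom{n+j}{n}$ points of $\mathcal G$, where $j=\lfloor4\delta^2n\rfloor$.
\end{Lemma}
\begin{proof}
Let $\gv$ be the center and $\muv=\VM\gv$. At most one of the two hyperplanes of Eq.~\eqref{eq.hyp} that bound the cube in coordinate $i$ meets the ball, and only if $|g_i|\ge4/5$. Since $\|\VM\|_2\le3/2$, the third hyperplane of index $i$ meets the ball only if $|\mu_i|\le3/10$. An index that contributes two hyperplanes therefore has $|g_i-\mu_i|\ge1/2$. As $\|\gv-\muv\|_2^2\le\delta^2n$, there are at most $j$ such indices. So at most $n+j$ of the hyperplanes meet the ball, and each point of $\mathcal G$ in the ball is determined by $n$ of them.
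\end{proof}

Write $F(\zv)=f(\zv,1)$, so that $f(\zv,\lambda)=\lambda F(\zv/\lambda)$. The maximal regions on which $F$ is affine are convex polyhedra, which we call \emph{cells}. Their gradients are distinct points of $\mathcal G$. An $(n-1)$-dimensional intersection of two cells is a \emph{wall}.

For almost every $\zv$, the ray $\{\zv/\lambda:\lambda>0\}$ misses all faces of lower dimension and is not contained in the hyperplane of any wall. It then passes through a sequence of distinct cells, at least $K+1$ in number. Let $\Lambda(\zv)$ be the sum of the Euclidean distances between their consecutive gradients. Put
\[
\Gamma=c_2\sqrt{N\|\xv^0\|_2^2+n/c_1^2},\qquad\text{so that}\qquad\EE\|\xv^{ls}\|_2^2\le\frac{\Gamma^2}{c_2^2N}.
\]

\begin{Lemma}\label{lm.length}
If $\delta(\WM)\le1/2$, then $\EE\,\Lambda(\xv^{ls})\le3n^{3/2}\Gamma$.
\end{Lemma}
\begin{proof}
Let $\phi$ be the density of $\xv^{ls}$. Consider a wall $S$ between cells with gradients $\gv$ and $\gv'$, and put $\ell_S=\|\gv-\gv'\|_2$. The wall lies in the hyperplane $(\gv-\gv')^T\zv=h(\gv)-h(\gv')$, whose distance from the origin is
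\[
D_S=|h(\gv)-h(\gv')|/\ell_S\le\tfrac32\sqrt n .
\]
The ray meets $S$ exactly when $\xv^{ls}\in\bigcup_{\lambda>0}\lambda S$. Slicing this cone parallel to $S$ shows that the event has probability $D_S\int_0^\infty\int_{\lambda S}\phi\,d\sigma\,d\lambda$, where $\sigma$ is surface measure. Hence
\begin{equation}\label{eq.len}
\EE\,\Lambda\le\tfrac32\sqrt n\int_0^\infty\sum_S\ell_S\int_{\lambda S}\phi\,d\sigma\,d\lambda .
\end{equation}

Fix $\lambda$. For each cell $C$, with gradient $\gv$, apply the divergence theorem to the field $\phi\gv$ on $\lambda C$. Gaussian decay removes the boundary term at infinity. The outer unit normal on the wall towards $\gv'$ is $(\gv'-\gv)/\ell_S$. Summing over the cells gives
\[
\sum_S\ell_S\int_{\lambda S}\phi\,d\sigma=-\int\nabla F(\zv/\lambda)^T\nabla\phi(\zv)\,d\zv=\EE\left[\nabla F(\xv^{ls}/\lambda)^T\AM^T\vv\right],
\]
because $-\nabla\log\phi(\xv^{ls})=\AM^T\AM(\xv^{ls}-\xv^0)=\AM^T\vv$.

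We have $\|\nabla F\|_2\le\sqrt n$. Since $\|\WM\|_2\le2$, the zero vector is strictly feasible when $\lambda>2\|\zv\|_2$, and then $\nabla F(\zv/\lambda)=\zero$. The integral in Eq.~\eqref{eq.len} is therefore at most $2\sqrt n\,\EE[\|\xv^{ls}\|_2\|\AM^T\vv\|_2]$. By the Cauchy--Schwarz inequality and $\EE\|\AM^T\vv\|_2^2\le c_2^2nN$, this is at most $2n\Gamma$.
\end{proof}

\begin{Theorem}\label{th.upper}
Let $\delta(\WM)\le\delta$, with $0<\delta\le1/2$. For every $\xv^0$,
\[
\EE\,K(\WM,\xv^{ls})\le(1+15n^{3/2}\Gamma)\binom{n+\lfloor4\delta^2n\rfloor}{n}\le(1+15n^{3/2}\Gamma)\,(1/\delta)^{12\delta^2n}.
\]
\end{Theorem}
\begin{proof}
Split the sequence of gradients into runs, starting a new run whenever a gradient is farther than $1/5$ from the first one of the current run. There are at most $1+5\Lambda$ runs. Lemmas~\ref{lm.ball} and \ref{lm.length} now give the first inequality. The second is trivial if $j=\lfloor4\delta^2n\rfloor$ is zero. For $1\le j\le n$ we have $\binom{n+j}{j}\le(2en/j)^j$, and the right side increases with $j$. It is thus at most $(e/(2\delta^2))^{4\delta^2n}$, and $e/2\le1/\delta$.
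\end{proof}

\section{Extremal Examples}

The first two examples are small perturbations of the following matrix.

\begin{Lemma}\label{lm.base}
Let $k,l\ge1$ be integers, let $m>0$, and put $\gamma^2=kl/m^2$. The matrix
\[
\HM(k,l,m)=\begin{pmatrix}\IM_k&-\frac1m\one\one^T\\-\frac1m\one\one^T&(1+2\gamma^2)\IM_l\end{pmatrix}
\]
has extreme eigenvalues $1+\gamma^2\pm\gamma\sqrt{1+\gamma^2}$. It is positive definite, and $\delta(\HM)^{-2}=1+\gamma^{-2}$.
\end{Lemma}
\begin{proof}
On the span of the normalized indicators of the two blocks, $\HM$ acts as $\left(\begin{smallmatrix}1&-\gamma\\-\gamma&1+2\gamma^2\end{smallmatrix}\right)$, which has the stated eigenvalues. The other eigenvalues are $1$ or $1+2\gamma^2$, and these lie in between.
\end{proof}

\begin{Remark}\label{rm.oracle}
The ORACLE part of Theorem~\ref{th.below} is sharp. Take $\VM=\HM(1,n-1,m)$ with $m<n-1$. Then $\delta(\VM)\to1/\sqrt n$ as $m\to n-1$. Let $\xv^0=(0,1,\dots,1)^T$. For $\gv=\one$, the vector $\muv$ has signs $(-,+,\dots,+)$. Put $\rv=\lambda(-1,1,\dots,1)^T$ and $\xv=\xv^{ls}-\VM\rv$. Then $x_1>x^{ls}_1+2\lambda$, and the other coordinates tend to $1$. By Eq.~\eqref{eq.tail}, almost surely all coordinates of $\xv$ are positive for large $N$. Then $\gv$ certifies $\xv$, and $\xv$ is the only solution because $\muv$ has no zero entry. So the first variable is wrongly selected for all large $N$.
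\end{Remark}

The perturbation is supplied by the next lemma. Its proof uses the device of \cite{Mu,MY}, in which each new variable makes the previous path run backwards. Here the matrix must also stay symmetric and close to the identity.

\begin{Lemma}\label{lm.gray}
For every $k\ge1$ and $\eta>0$ there are a symmetric $\MM\in\R^{k\times k}$ and $\qv,\dv\in\R^k$ with the following property. For each $P\subseteq\{1,\dots,k\}$ there are $t\in(\frac12,1)$ and $\uv,\wv\in\R^k$ such that
\begin{equation}\label{eq.lcp}
\uv=\MM\wv-\qv-t\dv,\qquad u_j>0=w_j\ \ (j\in P),\qquad w_j>0=u_j\ \ (j\notin P).
\end{equation}
Moreover, $\MM-\IM$, $\qv$, $\dv$ and all these $\uv,\wv$ have $2$-norm at most $\eta$.
\end{Lemma}
\begin{proof}
It suffices to obtain $t\in(0,1)$, since replacing $(\qv,\dv)$ by $(\qv-\dv,2\dv)$ replaces $t$ by $(1+t)/2$. The vectors $\qv,\dv,\uv,\wv$ can be multiplied by a common positive factor without changing $\MM$ or $t$. So only the bound on $\MM-\IM$ needs attention.

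For $k=1$, take $\MM=1$, $\qv=-\frac12$, $\dv=1$ and $t\in\{\frac14,\frac34\}$. Suppose that data for $k$ are given, with $\|\MM-\IM\|_2\le\eta/2$. Scale the vectors so that $\|\dv\|_2\le\eta/2$, and so that $e=\dv^T\wv$ satisfies $|e|<t$ for each of the $2^k$ solutions. Put
\[
\MM'=\begin{pmatrix}\MM&\dv\\\dv^T&1\end{pmatrix},\qquad\qv'=\begin{pmatrix}\qv\\-3\end{pmatrix},\qquad\dv'=\begin{pmatrix}3\dv\\6\end{pmatrix}.
\]
Then $\|\MM'-\IM\|_2\le\eta$. A solution $(t,\uv,\wv)$ extends to a solution with parameter $t'$ if
\[
3t'-w_{k+1}=t,\qquad u_{k+1}=e+w_{k+1}+3-6t'.
\]
Let $a=3-2t+e>0$. These equations hold for $(t',u_{k+1},w_{k+1})=(t/3,a,0)$, and also for $(t',u_{k+1},w_{k+1})=(1-(t-e)/3,0,a)$. In both cases $t'\in(0,1)$, so all $2^{k+1}$ patterns occur.
\end{proof}

\subsection{Example 1}

This example shows that the number of breakpoints jumps just above the threshold. Only one row of $\VM$ fails to be diagonally dominant. That row is used to cancel the shrinkage which a change of $\lambda$ would cause in all other coordinates. Their motion is then governed by an arbitrarily small perturbation.

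\begin{Theorem}\label{th.jump}
Let $\omega>1$, and let $k$ be an integer with
\[
1\le k\le\min\{(1-1/\omega)(n-1),\ n/2-1\}.
\]
There are $\WM$ with $\delta(\WM)<\omega/\sqrt n$ and $\xv^0\in\R^n$ such that $K(\WM,\zv)\ge2^k$ for all $\zv$ near $\xv^0$. In particular, almost surely $K(\WM,\xv^{ls})\ge2^k$ for all large $N$.
\end{Theorem}
\begin{proof}
Put $m=n-1-k$, so that $m\ge k+1$ and $m\ge(n-1)/\omega$. Split the indices into a single index $0$, a set $J$ of size $k$ and a set $B$ of size $m$. Write $R=J\cup B$, and put
\[
\alpha=1+2(n-1)/m^2,\qquad\beta=1/(\alpha m).
\]
Take $\MM,\qv,\dv$ on $J$ from Lemma~\ref{lm.gray}. Extend $\MM$ to $R$ by an identity block, and extend $\qv,\dv,\uv,\wv$ by zeros. Define
\[
\av=\MM\one-\dv/\beta,\qquad\VM=\begin{pmatrix}\beta m&-\beta\av^T\\-\beta\av&\MM\end{pmatrix},\qquad\zv=\xv^0=\begin{pmatrix}1\\\MM\one-\qv\end{pmatrix}.
\]
As $\eta\to0$, the matrix $\VM$ tends to $\HM(1,n-1,m)/\alpha$. For this limit, $\delta^{-2}=1+m^2/(n-1)>n/\omega^2$. So for small $\eta$, $\VM$ is positive definite and $\WM=\VM^{-1}$ obeys the required bound. Now fix $P\subseteq J$, with $t,\uv,\wv$ as in Eq.~\eqref{eq.lcp}.

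\emph{The primal point.} Set $\lambda=1+\beta t$, $r_0=t$, $\rv_R=\lambda\one-\wv$ and $\xv=\zv-\VM\rv$. For small $\eta$ we have $\|\rv\|_\infty\le\lambda$, and
\[
\xv_R=\MM\one-\qv+\beta t\av-(1+\beta t)\MM\one+\MM\wv=\MM\wv-\qv-t\dv=\uv .
\]
Also $x_0=1-\beta mt+\beta(n-1)\lambda+o(1)$, which is positive.

\emph{The dual point.} Set $g_0=1$, $\gv_P=\one$ and $\gv_B=\tau\one$. Determine $\tau$ and $\gv_{J\setminus P}$ from the square linear system $\mu_0=0$, $\muv_{J\setminus P}=\zero$. In the limit $\eta=0$ we have $\mu_0=\beta(m-\sum_{i\in R}g_i)$ and $\mu_i=g_i-\beta$ for $i\in R$. The system is then nonsingular, with solution
\[
\gv_{J\setminus P}=\beta\one,\qquad\tau=1-\frac{|P|+\beta(k-|P|)}{m}.
\]
Since $0<\beta<1/m$ and $m\ge k+1$, we get $\beta<1/m\le\tau<1$. Thus $|g_i|<1$ on $(J\setminus P)\cup B$, and $\mu_i>0$ on $P\cup B$. These strict inequalities persist for small $\eta$, simultaneously for all $P$.

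The vector $\xv$ is nonnegative with support $\{0\}\cup P$, where $g_i=1$. The vector $\muv$ is nonnegative with support $P\cup B$, where $r_i=\lambda$. Hence Eq.~\eqref{eq.cert} holds. Moreover,
\begin{equation}\label{eq.pattern}
x_j\ne0,\ \mu_j\ne0\quad(j\in P),\qquad|g_j|<1,\ |r_j|<\lambda\quad(j\in J\setminus P).
\end{equation}
Let $j$ belong to $P$ but not to another subset $P'$. By Eq.~\eqref{eq.pattern}, the primal point of $P$ and the dual point of $P'$ violate $g_jx_j=|x_j|$. The primal point of $P'$ and the dual point of $P$ violate $r_j\mu_j=\lambda|\mu_j|$. Lemma~\ref{lm.count} gives $K(\WM,\xv^0)\ge2^k$. Lemma~\ref{lm.open} and $\xv^{ls}\to\xv^0$ complete the proof.
\end{proof}

An $s$-sparse version is obtained by applying the theorem in dimension $s$. Append zeros to $\xv^0$, and append to $\WM$ a block $\tau\IM$ with $\tau$ an eigenvalue of $\WM$. This changes neither $\delta(\WM)$ nor $f(\xv^0,\cdot)$.

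\subsection{Example 2}

By Theorem~\ref{th.upper}, for fixed $\omega$ the path of Example 1 is exponentially long in expectation only when $N$ is exponentially large. The next example places the small quantities of Lemma~\ref{lm.gray} in the dual variables. The set $\mathcal G$ does not depend on the data, so the example tolerates errors of constant size in every coordinate.

\begin{Theorem}\label{th.swing}
Let $\delta\le1/2$, $s\le n$ and $1\le k<\delta^2(s-1)$. There are $\WM$ with $\delta(\WM)<\delta$ and eigenvalues in $[1/2,3/2]$, an $s$-sparse $\xv^0\in\{-1,0,1,3\}^n$, and a set $J$ of $k$ indices with $\xv^0_J=-\one$, such that the following holds whenever $\|\zv-\xv^0\|_\infty\le1/4$. For every $P\subseteq J$ there is a $\lambda>0$ at which Eq.~\eqref{eq.lp} has a unique solution, and this solution satisfies
\[
x_j\ge1/5\quad(j\in P),\qquad x_j=0\quad(j\in J\setminus P).
\]
Moreover $K(\WM,\zv)\ge2^k$, and every solution path has Euclidean length at least $(2^k-1)/5$. For $\zv=\xv^{ls}$, all this holds with probability at least $1-ne^{-c_1^2N/32}$.
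\end{Theorem}
\begin{proof}
Put $m=s-1-k$, so that $k/m<1/3$. Split the indices into $0$, a set $J$ of size $k$, a set $B$ of size $m$, and the remainder $Z$. Let $\xv^0$ take the values $1,-1,3,0$ on these four parts. With $\MM,\qv,\dv$ from Lemma~\ref{lm.gray}, let $\VM$ be symmetric with blocks
\begin{gather*}
V_{00}=1,\qquad\VM_{JJ}=\MM,\qquad\VM_{BB}=(1+2k/m)\IM,\qquad\VM_{ZZ}=\IM,\\
\VM_{J0}=\dv,\qquad\VM_{JB}=-\tfrac1m(\MM\one-\qv)\one^T,
\end{gather*}
and zeros elsewhere. As $\eta\to0$, $\VM$ tends to the direct sum of $\HM(k,m,m)$ and an identity matrix. By Lemma~\ref{lm.base}, this limit has its eigenvalues in $(2/3,2)$, and its value of $\delta(\cdot)$ is $\sqrt{k/(s-1)}<\delta$. So $\WM=\VM^{-1}$ is as required for small $\eta$. Fix $P\subseteq J$, with $t,\uv,\wv$ as in Eq.~\eqref{eq.lcp}.

\emph{The dual point.} Set $g_0=t$, $\gv_J=\one-\wv$, $\gv_B=\one$ and $\gv_Z=\zero$. Then $\muv_J=-\uv$ and $\muv_Z=\zero$ exactly. Also $\mu_0=t+o(1)$ and $\muv_B=(1+k/m)\one+o(1)$ are positive.

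\emph{The primal point.} Set $r_0=\lambda$, $\rv_P=-\lambda\one$, $\rv_B=\lambda\one$, $\rv_Z=\zv_Z$ and $\xv=\zv-\VM\rv$, so that $\xv_Z=\zero$. Determine $\lambda$ and $\rv_{J\setminus P}$ from the square linear system $x_0=0$, $\xv_{J\setminus P}=\zero$. In the limit $\eta=0$ we have $x_0=z_0-\lambda$ and $x_j=z_j-r_j+\lambda$ for $j\in J$. The system is then nonsingular. It gives $\lambda=z_0\in[3/4,5/4]$ and
\begin{align*}
|r_j|&=|z_j+z_0|\le1/2&&(j\in J\setminus P),\\
x_j&=z_j+2z_0\ge1/4&&(j\in P),\\
x_i&\ge z_i-(1+3k/m)\lambda\ge1/4&&(i\in B).
\end{align*}
Also $\|\rv_Z\|_\infty\le1/4$. The convergence as $\eta\to0$ is uniform in $P$ and in $\zv$ in the given box. So one small $\eta$ ensures Eqs.~\eqref{eq.cert} and \eqref{eq.pattern} and $x_j\ge1/5$ on $P$, for all $P$ and $\zv$ at once. As in Example 1, Lemma~\ref{lm.count} gives $K\ge2^k$.

Any solution at this $\lambda$ is certified by the same $\gv$. This fixes $\rv$ on $\{0\}\cup P\cup B$ and forces $\xv=\zero$ on the complement. Principal submatrices of $\VM$ are nonsingular, so $\rv$ is determined and the solution is unique. The $2^k$ solutions are pairwise at least $1/5$ apart, which gives the length bound. The probability bound is Eq.~\eqref{eq.tail}.
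\end{proof}

The Lasso, which minimizes $\frac12\|\yv-\AM\xv\|_2^2+\lambda\|\xv\|_1$, behaves differently under the same noise.

\begin{Proposition}\label{pr.lasso}
For every sufficiently rich $\AM$ and every $\xv^0$, the expected number of breakpoints of the Lasso path is at most $n+2(c_2/c_1)^2n^{3/2}\Gamma$.
\end{Proposition}

The proof is in Appendix A. Now fix $\delta$ in Theorem~\ref{th.swing}, and take $s=n$, $N=2n$ and $\AM^T\AM=N\WM$. Then $c_1^2\ge1/2$ and $\Gamma=O(n)$. The Dantzig selector has at least $2^{\delta^2(n-1)-1}$ breakpoints with probability at least $1-ne^{-n/32}$, for all large $n$. The Lasso has $O(n^{5/2})$ in expectation. So the contrast seen numerically in \cite{EHT,MRY} can be exponentially large.

\subsection{Example 3}

It remains to obtain the factor $\log(1/\delta)$ in the exponent of Theorem~\ref{th.upper}. For this we replace each binary choice by a choice among $m$ alternatives. The next lemma composes sawtooth maps, in the spirit of deformed products \cite{AZ} and of \cite{Te}. What we need in addition is a tolerance $\theta$ that does not depend on the number of layers $L$.

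\begin{Lemma}\label{lm.saw}
Let $m\ge2$ and $L\ge1$ be integers, and put $\theta=1/(16m^2)$. There are a matrix $\EM\in\R^{2L\times L(m+1)}$, a vector $\pv\in[0,1]^{2L}$, a standard basis vector $\dv\in\R^{2L}$, a vector $\xiv^0\in[0,1]^{L(m+1)}$, and $m^L$ distinct sets $Q$ of $2L$ columns, with the following properties.
\begin{enumerate}
\item The absolute row sums of $\EM$ are at most $m+1$, and its absolute column sums are at most $3$.
\item For each $Q$ there are $t\in(0,1)$ and $\uv\in[0,1]^{L(m+1)}$ with support $Q$ such that $\EM\uv=\pv+t\dv$.
\item For each $Q$ and each $\xiv$ with $\|\xiv-\xiv^0\|_\infty\le\theta$ there is $\piv$, depending continuously on $\xiv$, such that $\|\piv\|_\infty\le3$ and $\EM^T\piv\le\xiv$, with equality exactly on $Q$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Index the rows by $(l,1),(l,2)$ and the columns by $(l,a)$, where $1\le l\le L$ and $0\le a\le m$. Define
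\[
(\EM\uv)_{l,1}=\sum_au_{l,a},\qquad(\EM\uv)_{l,2}=\sum_a\frac am\,u_{l,a}-\theta\sum_{a\text{ odd}}u_{l-1,a},
\]
with the last sum omitted for $l=1$. Property 1 is immediate. Let $p_{l,1}=\theta^{l-1}$ and $p_{l,2}=0$, let $\dv$ be the basis vector of row $(1,2)$, and let $\xi^0_{l,a}=(a/m)^2$. To $(a_1,\dots,a_L)\in\{0,\dots,m-1\}^L$ attach the set $Q=\{(l,a_l),(l,a_l+1):1\le l\le L\}$.

For property 2, put $u_{l,a_l}=\theta^{l-1}(1-\tau_l)$ and $u_{l,a_l+1}=\theta^{l-1}\tau_l$. The equations in the rows $(l,1)$ hold. For $l\ge2$, row $(l,2)$ requires $(a_l+\tau_l)/m$ to equal $\tau_{l-1}$ if $a_{l-1}$ is even, and $1-\tau_{l-1}$ if it is odd. Starting from $\tau_L=1/2$, this determines $\tau_{L-1},\dots,\tau_1$ in $(0,1)$. Row $(1,2)$ holds with $t=(a_1+\tau_1)/m$.

For property 3, set $\pi_{L+1,2}=0$. The inequalities of layer $l$ read
\[
\pi_{l,1}+\frac am\,\pi_{l,2}\le\zeta_a:=\xi_{l,a}+\theta\,\pi_{l+1,2}\,1_{\{a\text{ odd}\}}\qquad(0\le a\le m).
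\]
Proceed from $l=L$ downwards. If $|\pi_{l+1,2}|\le3$, then $|\zeta_a-(a/m)^2|\le4\theta$. So the second differences of $\zeta$ are at least $2/m^2-16\theta>0$. Let $\pi_{l,1}$ and $\pi_{l,2}$ be the intercept and slope of the line through the points $(a/m,\zeta_a)$ with $a\in\{a_l,a_l+1\}$. By strict convexity, all other points lie strictly above this line. The slope is within $1/(2m)$ of $(2a_l+1)/m$, so it lies in $(0,2)$. The intercept $\zeta_{a_l}-\pi_{l,2}a_l/m$ then lies in $[-3,3]$. The resulting $\piv$ is linear in $\xiv$.
\end{proof}

\begin{Theorem}\label{th.lower}
Let $13/n\le\delta^2\le1/4$ and $\nu=10^{-4}\delta^6$. There are $\WM$ with $\|\WM-\IM\|_2\le\delta$ and $\xv^0\in[0,2]^n$ such that
\[
K(\WM,\zv)\ge\lfloor\delta^{-2}\rfloor^{\lfloor\delta^2n/13\rfloor}\ge(1/\delta)^{\delta^2n/26}\qquad\text{whenever }\|\zv-\xv^0\|_\infty\le\nu .
\]
For $\zv=\xv^{ls}$, this holds with probability at least $1-ne^{-c_1^2N\nu^2/2}$.
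\end{Theorem}
\begin{proof}
Apply Lemma~\ref{lm.saw} with $m=\lfloor\delta^{-2}\rfloor\ge4$ and $L=\lfloor\delta^2n/13\rfloor\ge1$. Put $\rho=1/(12(m+1))$ and $b=8L(m+1)$. Split the indices into $0$, a set $J$ labelling the rows of $\EM$, a set $R$ labelling its columns, a set $B$ of size $b$, and the remainder $Z$. There is room for this, because
\[
1+2L+9L(m+1)\le10L(m+1)\le13L/\delta^2\le n .
\]
Let $\WM$ be symmetric with identity diagonal blocks, with
\[
\WM_{J0}=-\nu\rho\,\dv,\qquad\WM_{JR}=\rho\EM,\qquad\WM_{JB}=\tfrac1b(\one-\nu\rho\,\pv)\one^T,
\]
and with zeros elsewhere. Property 1 gives $\|\EM\|_2\le\sqrt{3(m+1)}$. Since $m+1>\delta^{-2}$,
\[
\|\WM-\IM\|_2\le\nu\rho+\rho\sqrt{3(m+1)}+\sqrt{2L/b}\le\delta/4+\delta/2\le\delta .
\]
Define $\xv^0$ by
\[
x^0_0=1,\qquad\xv^0_R=\one+\rho\EM^T\one-\tfrac{\rho}{12}\xiv^0,\qquad\xv_B^0=2\cdot\one,\qquad\xv^0_J=\zero,\qquad\xv^0_Z=\zero .
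\]
Fix $\zv$ in the given box. As $\rho\le1/60$, the entries of $\zv_R$ lie in $[0.9,1.1]$. Fix one of the sets $Q\subset R$, with $t$ and $\uv$ from property 2.

\emph{The dual point.} Set $\mu_0=t$, $\muv_R=\nu\uv$, $\muv_B=\one$, and let $\muv$ vanish on $J\cup Z$. Then $\gv=\WM\muv$ agrees with $\muv$ outside $J$, and
\[
\gv_J=\one+\nu\rho(\EM\uv-\pv-t\dv)=\one .
\]
In particular $\|\gv\|_\infty\le1$.

\emph{The value of $\lambda$.} For $|\lambda-1|\le2\nu$, put
\[
\xiv(\lambda)=\tfrac{12}{\rho}\left(\lambda\one-\zv_R+\rho\EM^T\one\right).
\]
Then $\|\xiv(\lambda)-\xiv^0\|_\infty\le36\nu/\rho\le\theta$, because $6912\,m^2(m+1)\nu\le8640\,\delta^{-6}\nu<1$. Let $\piv(\lambda)$ be given by property 3, and set $\ev_J=-\one+\piv(\lambda)/12$. We have $\|\ev_J+\one\|_\infty\le1/4$. So the continuous map $\lambda\mapsto z_0-\nu\rho\,\dv^T\ev_J$ sends $[1-2\nu,1+2\nu]$ into itself. Let $\lambda$ be a fixed point.

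\emph{The primal point.} Complete $\ev_J$ to a vector $\ev$ by setting $\ev=\zv$ on $\{0\}\cup R\cup Z$, and
\[
\ev_B=\beta\one,\qquad\beta=\lambda-\tfrac1b(\one-\nu\rho\,\pv)^T\ev_J .
\]
Note that $|\beta-\lambda|\le\frac54\cdot\frac{2L}{b}\le\frac1{16}$. The vector $\xv=\zv-\ev$ is positive on $J\cup B$, where $g_i=1$, and it vanishes elsewhere. For $\rv=\WM\ev$ we obtain
\[
r_0=\lambda,\qquad\rv_B=\lambda\one,\qquad\rv_Z=\zv_Z,\qquad\rv_R=\lambda\one-\tfrac{\rho}{12}\left(\xiv-\EM^T\piv\right).
\]
The entries of $\xiv-\EM^T\piv$ lie in $[0,11]$. Hence $0<r_i\le\lambda$ on $R$, with equality exactly on $Q$. Finally,
\[
\rv_J=(\ev_J+\one)+(\beta-1)\one+\rho\EM\zv_R-\nu\rho(\beta\pv+z_0\dv),
\]
so that $\|\rv_J\|_\infty\le\frac14+(\frac1{16}+2\nu)+\frac1{10}+\nu<\lambda$. Thus Eq.~\eqref{eq.cert} holds.

If $Q\ne Q'$, there is an index $i\in Q\setminus Q'$, since the two sets have the same size. The dual point of $Q$ has $\mu_i>0$, while at the primal point of $Q'$ the entry $r_i$ is strictly below its bound. So the former does not certify the latter. Lemma~\ref{lm.count} gives $K\ge m^L$. The remaining claims follow from $m\ge1/\delta$, $L\ge\delta^2n/26$ and Eq.~\eqref{eq.tail}.
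\end{proof}

\begin{Remark}
Fix $c_1$ and $c_2$. The probability in Theorem~\ref{th.lower} is at least $1/2$ once $N\ge2\log(2n)/(c_1\nu)^2$, and this quantity is $O(n^6\log n)$. If $\delta^2n\to\infty$ with $\delta\le1/2$, then $\delta^2n\log(1/\delta)/\log n\to\infty$. Together with Theorem~\ref{th.upper}, this gives an exact criterion for a sequence of bounds $\delta\le1/2$. The expected number of breakpoints is polynomial for all admissible $\WM$ and all polynomially bounded $N$ and $\|\xv^0\|_2$ if and only if $\delta=O(1/\sqrt n)$.
\end{Remark}

\section{Conclusion}

Among symmetric positive definite weights, a bound on the condition number guarantees the two advantages of the method of \cite{DP} up to $\delta=1/\sqrt n$, and no further. Just beyond this value, the path can be exponentially long for all large $N$. With polynomially many observations and parameters of polynomial size, noise reduces the worst case to $\exp(\Theta(n\delta^2\log(1/\delta)))$ for $13/n\le\delta^2\le1/4$, up to a polynomial factor. This is still exponential for every fixed $\delta$, whereas the same noise makes the expected Lasso path polynomial.

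Two questions are left open. The first is the constant in the exponent, which we have only placed between $1/26$ and $12$. The second is whether the factor $\log(1/\delta)$ remains when $\delta\to0$, $N$ is proportional to $n$, and the entries of $\xv^0$ are bounded.

\appendix
\section{Proof of Proposition \ref{pr.lasso}}

We use a leave-one-out argument. Such arguments are applied to randomly perturbed designs in \cite{LS,Sh}. Here the randomness comes from $\yv$ alone.

\begin{proof}
Put $\GM=\AM^T\AM$ and $\bv=\AM^T\yv=\GM\xv^{ls}$. The Lasso solution $\xv(\lambda)$ is unique, continuous and piecewise linear. Let $\xv^{(i)}(\lambda)$ be the solution under the extra constraint $x_i=0$, and put $\psi_i(\lambda)=(\GM\xv^{(i)}(\lambda))_i$. This function depends on the data only through $\bv_{-i}=(b_j)_{j\ne i}$.

By the optimality conditions, $x_i(\lambda)=0$ if and only if $|b_i-\psi_i(\lambda)|\le\lambda$. If equality holds for no $i$, the signs of $\xv$ are locally constant and the path is locally affine. Every breakpoint therefore solves one of the equations
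\[
b_i=\psi_i(\lambda)\pm\lambda\qquad(1\le i\le n).
\]

Fix $i$ and condition on $\bv_{-i}$. For $\lambda\ge\|\bv_{-i}\|_\infty$ we have $\psi_i=0$, so that range contains at most one solution. Now consider a linear piece of $\xv^{(i)}$, with support $S$ and sign vector $\boldsymbol\sigma$. With $\AM_i$ the $i$-th column of $\AM$,
\[
|\psi_i'|=|\AM_i^T\AM_S\GM_{SS}^{-1}\boldsymbol\sigma|\le\|\AM_i\|_2\sqrt{\boldsymbol\sigma^T\GM_{SS}^{-1}\boldsymbol\sigma}\le\sqrt n\,c_2/c_1 .
\]
So each of the two functions $\psi_i(\lambda)\pm\lambda$ has total variation at most $2\sqrt n(c_2/c_1)\|\bv_{-i}\|_\infty$ on $[0,\|\bv_{-i}\|_\infty]$.

The conditional law of $b_i$ is Gaussian with variance $1/(\GM^{-1})_{ii}\ge c_1^2N$. Its density is thus at most $1/(c_1\sqrt{2\pi N})$. The probability that a linear piece takes the value $b_i$ is at most this bound times the variation of the piece. Sum over the pieces, the two signs and $i$, and use
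\[
\EE\|\bv_{-i}\|_\infty\le c_2^2N\,\EE\|\xv^{ls}\|_2\le c_2\sqrt N\,\Gamma .
\]
The expected number of breakpoints is then at most $n+\frac{4}{\sqrt{2\pi}}(c_2/c_1)^2n^{3/2}\Gamma$, and $4/\sqrt{2\pi}<2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AZ} N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics} 223, 57--90, 1999.
\bibitem{BLT} C. Brauer, D. A. Lorenz and A. M. Tillmann. A primal-dual homotopy algorithm for $\ell_1$-minimization with $\ell_\infty$-constraints. arXiv:1610.10022, 2016.
\bibitem{CT} E. Cand\`es and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics} 35, 2313--2351, 2007.
\bibitem{DP} L. Dai and K. Pelckmans. Sparse estimation from noisy observations of an overdetermined linear system. arXiv:1402.2864, 2014.
\bibitem{Du} J. Duan, C. Soussen, D. Brie, J. Idier and Y.-P. Wang. On LARS/homotopy equivalence conditions for over-determined LASSO. \emph{IEEE Signal Processing Letters} 19, 2012.
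\bibitem{EHT} B. Efron, T. Hastie and R. Tibshirani. Discussion of ``The Dantzig selector''. \emph{Annals of Statistics} 35, 2007. arXiv:0803.3126.
\bibitem{KS} J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. \emph{Proceedings of STOC}, 2006.
\bibitem{LS} Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.
\bibitem{MY} J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. \emph{Proceedings of ICML}, 2012.
\bibitem{MRY} N. Meinshausen, G. Rocha and B. Yu. Discussion: a tale of three cousins: Lasso, L2Boosting and Dantzig. \emph{Annals of Statistics} 35, 2373--2384, 2007.
\bibitem{Mu} K. G. Murty. Computational complexity of parametric linear programming. \emph{Mathematical Programming} 19, 213--219, 1980.
\bibitem{Sh} D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
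\bibitem{Te} M. Telgarsky. Benefits of depth in neural networks. \emph{Proceedings of COLT}, 2016.
\end{thebibliography}
\end{document}
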